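\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Eb}{\mathcal{E}_{\mathrm{best}}}
\newcommand{\Eh}{\mathcal{E}_{\mathrm{hist}}}

\begin{document}

\title{Lower bounds for histogram extrapolation in short-range lattice models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Newman and Palmer estimated that $n$ Monte Carlo samples can be reweighted over a range of about $\sqrt{2\log n}/\sigma$ in inverse temperature, where $\sigma$ is the width of the energy histogram. We ask whether any other analysis of the sampled energies can do better. We take the worst case over inhomogeneous nearest-neighbor models on $N$ sites of the square lattice, with bounded interactions, no hard constraints and energy variance at most $\sigma^2\le N$, sampled independently at sufficiently low temperature. For $1\ll\log n\ll\sigma^2$, the least possible error in the internal energy at $a$ times the Newman--Palmer range is $\sigma n^{-\rho+o(1)}$, where $\rho=\frac12-a^2$ for $a\le\frac12$, $\rho=(1-a)^2$ for $\frac12\le a\le1$, and $\rho=0$ thereafter. At distances $\delta\le1$ exceeding a constant multiple of the range, the least error is of order $\sigma^2\delta$, as it would be without any extrapolation. The histogram method attains both bounds. The second rests on an exact construction which writes any positive rational function with low-temperature zeros and poles as a ratio of two short-range partition functions.
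\end{abstract}

\maketitle

\section{Introduction}

A Monte Carlo simulation is run at one temperature, but its output carries information about others. This was noticed early in the history of the subject~\cite{VC}, and since the work of Ferrenberg and Swendsen~\cite{FS} it has been exploited as a matter of routine. Given energies $E_1,\dots,E_n$ sampled at inverse temperature $\beta_0$, the single histogram method estimates the internal energy $U(\beta_1)$ by
\begin{equation}
\hat U=\frac{\sum_i E_i\,e^{-(\beta_1-\beta_0)E_i}}{\sum_i e^{-(\beta_1-\beta_0)E_i}}.
\label{hist}
\end{equation}
We take the samples to be independent throughout.

The statistical error of Equation~(\ref{hist}) was computed by Ferrenberg, Landau and Swendsen~\cite{FLS}. Newman and Palmer~\cite{NP} identified a further error, caused by the energies which a finite run never visits. Let $\sigma$ be the width of the histogram, and measure the distance $\delta=|\beta_1-\beta_0|$ by the number $a$ defined by
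\begin{equation}
\sigma\delta=a\sqrt{2\log n}.
\label{defa}
\end{equation}
To leading order in $n$, their Gaussian calculation gives an error $\sigma n^{-(1-a)^2}$ for $a<1$, and the method fails at $a=1$. There are now rigorous results of the same kind. Chatterjee and Diaconis~\cite{CD} determined the sample size needed for importance sampling in general. For Gaussian energies the denominator of~(\ref{hist}) is the partition function of the random energy model, whose fluctuations change character at $a=\frac12$ and $a=1$~\cite{BKL,BBM}.

All of this concerns one estimator. One could instead subtract the predicted error, or extrapolate with cumulants~\cite{RP}, and for an exactly Gaussian histogram this reaches far beyond $a=1$. Lower bounds for arbitrary estimators are known in the related problem of estimating partition functions~\cite{HK,GLYYZ,BS}, but their hard instances are freely chosen distributions or densities of states. With that freedom one can alter the unsampled tail and leave the rest alone. It is not evident that a short-range system allows this. A change in the couplings moves the whole histogram, and a phase which takes over at $\beta_1$ is already present at $\beta_0$ in the form of droplets. We show here that locality nevertheless does not help in the worst case.

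By a \emph{model} we mean the following. Each site of an $L\times L$ square lattice, $N=L^2$, has finitely many states. These carry temperature-independent a priori probabilities, or degeneracies, which are independent between sites. The energy is a sum of single-site and nearest-neighbor terms, each with values in $\{0,1,\dots,q\}$. The terms and degeneracies may vary from place to place. The partition function $Z(\beta)$ is the a priori average of $e^{-\beta E}$, and $U=-(\log Z)'$. The Gaussian approximation of Ref.~\cite{NP} amounts to taking the variance of $E$ to be $\sigma^2$ at every temperature. We replace it by the inequality
\begin{equation}
\Var_\beta E\le\sigma^2\qquad\text{for all real }\beta .
\label{class}
\end{equation}

An \emph{estimator} is any function, possibly random, of the sampled energies. It may depend on $\beta_0,\beta_1,N$ and $\sigma$, but it is not told the Hamiltonian, from which $U$ could in principle be computed without data. Its \emph{error} is the least $r$ such that, for every model obeying~(\ref{class}), it lies within $r$ of $U(\beta_1)$ with probability at least $3/4$. We write $\Eh$ for the error of~(\ref{hist}) and $\Eb$ for the infimum over all estimators.

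In the following theorems $q$ and $\beta_*$ are sufficiently large absolute constants, $\sigma^2\le N$, and $\beta_1$ may lie on either side of $\beta_0$.

\begin{theorem}
\label{within}
Fix $\beta_0\ge\beta_*$ and $a>0$, and let $n\to\infty$ with $\log n=o(\sigma^2)$. Then $\Eb$ and $\Eh$ both equal $\sigma n^{-\rho(a)+o(1)}$, where
\begin{equation}
\rho(a)=\begin{cases}\frac12-a^2&\text{if }a\le\frac12,\\ (1-a)^2&\text{if }\frac12\le a\le1,\\ 0&\text{if }a\ge1.\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}
\label{edge}
Fix $\beta_0\ge\beta_*$ and $a>1$. There is $c(a)>0$ such that $\Eb\ge c(a)\sigma$ whenever $n\ge n_0(a)$ and $\sigma\ge\sigma_0(a,n,\beta_0)$.
\end{theorem}

\begin{theorem}
\label{beyond}
There are absolute constants $c,C>0$ such that, if $\beta_1\ge\beta_*$ and $C\sqrt{\log 8n}/\sigma\le\delta\le1$, then
\begin{equation}
c\,\sigma^2\delta\le\Eb\le\Eh\le2\sigma^2\delta .
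\end{equation}
The lower bound holds even if each sample is drawn at its own adaptively chosen $\beta$ with $|\beta-\beta_1|\ge\delta$.
\end{theorem}

The lower bounds are the new part of these statements. The upper bounds are routine, and we derive them in Section~\ref{upper}. In Section~\ref{blocks} we introduce the blocks from which our examples are built. Sections~\ref{secwithin} and~\ref{secedge} prove Theorems~\ref{within} and~\ref{edge}. In Section~\ref{cancel} we show how to prescribe the ratio of two partition functions exactly, and in Section~\ref{secbeyond} we deduce Theorem~\ref{beyond}. Section~\ref{concs} discusses what remains open.

\section{Histogram errors}
\label{upper}

Put $t=\sigma\delta$ and $X=(E-U(\beta_1))/\sigma$, and let $W$ be the ratio of the Boltzmann probabilities at $\beta_1$ and $\beta_0$. Then $\hat U-U(\beta_1)=\sigma\,\overline{WX}/\overline W$, where bars denote sample means. At $\beta_0$ we have $\langle WX\rangle=0$ and $\langle W\rangle=1$.

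The function $\log\langle W^p\rangle$ vanishes at $p=0$ and $p=1$, and by~(\ref{class}) its second derivative is at most $t^2$. Hence $\|W\|_p\le e^{(p-1)t^2/2}$ for $1\le p\le2$. Weighting by $W^p$ gives the Boltzmann distribution at $\beta_0+p(\beta_1-\beta_0)$, where $X$ has variance at most $1$ and mean at most $t$ in modulus. Hence $\|WX\|_p\le\|W\|_p\sqrt{1+t^2}$.

For independent copies of a centered variable $Y$ and $1\le p\le2$, the von Bahr--Esseen inequality~\cite{vBE} gives $\|\overline Y\|_p\le2n^{1/p-1}\|Y\|_p$. With $r=n^{1/p-1}e^{(p-1)t^2/2}$, the expectations of $|\overline{WX}|$ and $|\overline W-1|$ are therefore at most $2r\sqrt{1+t^2}$ and $4r$. Two applications of Markov's inequality give
\begin{equation}
\Eh\le32\,\sigma r\sqrt{1+t^2}\qquad\text{if }r\le1/64 .
\end{equation}
For $a<1$ the choice $p=\min(2,1/a)$ makes $r=n^{-\rho(a)}$.

For larger distances we use the fact that $\hat U$ lies between the least and greatest sampled energies. Condition~(\ref{class}) implies $\Pr(|E-U(\beta_0)|>\sigma x)\le2e^{-x^2/2}$ and $|U(\beta_1)-U(\beta_0)|\le\sigma t$, so that
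\begin{equation}
\Eh\le\sigma\bigl(t+\sqrt{2\log8n}\bigr).
\end{equation}
This proves all of the upper bounds.

For the lower bounds we use Le Cam's two-point argument~\cite{Ts}. If two models $A$ and $B$ obey~(\ref{class}), and the laws of their data are at total variation distance less than $\frac12$, then
\begin{equation}
\Eb\ge\tfrac12\,|U_A(\beta_1)-U_B(\beta_1)|.
\label{lecam}
\end{equation}

\section{Two-phase blocks}
\label{blocks}

Consider Ising spins $S_x=\pm1$ on an $\ell\times\ell$ square with free boundaries, with energy equal to the number $\Gamma$ of broken bonds. We call this system a \emph{wire}, and write $V=\ell^2$ and $\mu=V^{-1}\sum_xS_x$. We need three standard facts about it.

The first is that
\begin{equation}
\langle S_xS_y\rangle\to1\quad\text{as }\beta\to\infty,\text{ uniformly in }\ell,x,y.
\label{peierls}
\end{equation}
This is the Peierls argument. If $S_x\ne S_y$, some minimal cut separating $x$ from $y$ consists of broken bonds. A given cut of $k$ bonds is broken with probability at most $e^{-\beta k}$. It is a dual loop or boundary-to-boundary path passing within distance $O(k)$ of $x$ or $y$, so there are $O(k^23^k)$ such cuts.

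The second is that for each sufficiently large $\beta$ there is $m>0$ such that $\mu$ converges in law to $\pm m$, with equal probabilities, as $\ell\to\infty$. This follows from the symmetric case of Theorem~A of Borgs and Koteck\'y~\cite{BK}, which gives $\langle\mu\rangle=m\tanh(mVh)+O(1/\ell)$ in a reduced field $h=O(1/V)$.

The third is that
\begin{equation}
\sup_{\beta\in\mathbb R}\Var_\beta\Gamma=o(V^2).
\label{wirevar}
\end{equation}
By Onsager's solution~\cite{On}, the monotone functions $\langle\Gamma\rangle_\beta/V\in[0,2]$ converge to a continuous function which decreases from $2$ to $0$. The convergence is therefore uniform. A change of at most $1/V$ in $\beta$ alters probabilities by a factor of at most $e^2$. Hence $\Var_\beta\Gamma\le e^2V(\langle\Gamma\rangle_\beta-\langle\Gamma\rangle_{\beta+1/V})$, which gives~(\ref{wirevar}).

A \emph{block} is a wire in which one spin state has both a higher energy and a higher degeneracy, as in models of spin-crossover solids~\cite{WP}. It has real parameters $b\ge4$ and $s\ge2$, and side $\ell=\lceil s\rceil$. Each spin has energy $2(1-S_x)$ and a priori weight proportional to $e^{-2bS_x}$. So that the size can be varied continuously, each bond $e$ carries a switch, stored at one of its ends, which is on with a priori probability $p_e$. A broken bond counts toward $\Gamma$ only if its switch is on. We take $p_e=1$ within a fixed $(\ell-1)\times(\ell-1)$ subsquare and $p_e=s-\ell+1$ elsewhere. For integer $s$ all switches are on. The energy satisfies
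\begin{equation}
E=2V(1-\mu)+\Gamma,\qquad 0\le\Gamma\le2V(1-|\mu|),\qquad 0\le E\le4V.
\label{energy}
\end{equation}
Summing over the switches, and writing $Y$ for the set of down spins and $z=e^{-\beta}$, we find
\begin{equation}
Z\propto\sum_Y\xi^{|Y|}\prod_{e\in\partial Y}v_e,\qquad \xi=e^{-4(\beta-b)},\qquad v_e=1-p_e+p_ez.
\label{blockZ}
\end{equation}

We locate the zeros of $Z$ by the method of Asano and Ruelle~\cite{As,Ru}. Let $\gamma=|\im\arccos z|$. The set of $v$ with $|\im\arccos v|\le\gamma$ is a filled ellipse containing $1$ and $z$, so it contains every $v_e$. The roots of $1+2v_eX+X^2$ therefore have modulus at least $e^{-\gamma}$. By the Grace--Walsh--Szeg\H{o} theorem, $1+v_e(X+X')+XX'\ne0$ for $|X|,|X'|<e^{-\gamma}$. Asano's lemma states that if $c_0+c_1X+c_2X'+c_3XX'$ has no zero with $|X|<r$, $|X'|<r'$, then $c_0+c_3X$ has none with $|X|<rr'$. We multiply the bond polynomials and use the lemma to merge the at most four variables belonging to each site. This shows that~(\ref{blockZ}) is nonzero for $|\xi|<e^{-4\gamma}$, and by spin reversal also for $|\xi|>e^{4\gamma}$.

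Thus a zero $\beta=x+i\theta$ has $|x-b|\le\gamma$. Writing $z=\cos(\phi\pm i\gamma)$ with $\phi$ real, we have $|z|^2=\cos^2\phi+\sinh^2\gamma$ and $|\im z|=|\sin\phi|\sinh\gamma$. The first identity gives $\gamma<1+\max(0,-x)$, which forces $x>b-1\ge3$. The two together give $\gamma\le|\im z|/\sqrt{1-|z|^2}\le|\theta|/10$. So every zero $\zeta$ in the complex $\beta$ plane satisfies
\begin{equation}
|\re\zeta-b|\le|\im\zeta|/10 .
\label{cone}
\end{equation}

Factoring $Z$ as a polynomial in $z$ and differentiating its logarithm twice gives
\begin{equation}
\Var_\beta E=-\sum_\zeta(\beta-\zeta)^{-2},
\label{sumrule}
\end{equation}
where the sum includes all translates of the zeros by multiples of $2\pi i$. By Jensen's formula and~(\ref{energy}), at most $4eVr$ zeros lie within distance $r$ of $b$. For real $\beta$, Equation~(\ref{cone}) gives $1.1\,|\beta-\zeta|\ge\max(|\zeta-b|,|\beta-b|)$. Hence
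\begin{equation}
\Var_\beta E=O\bigl(V/|\beta-b|\bigr).
\label{tail}
\end{equation}

Near $\beta=b$ a large block behaves as a two-level system. Fix a large $\beta_0$ and the corresponding $m$. Let $s=\ell\to\infty$ through odd integers, and set
\begin{equation}
D=4mV,\qquad b=\beta_0+\tau'/D,\qquad\beta=\beta_0+\tau/D.
\end{equation}
We call $\tau'$ the \emph{threshold} of the block and $\sgn\mu$ its \emph{phase}. Relative to a wire at $\beta_0$, the Boltzmann distribution has density proportional to $\exp[(\tau-\tau')\mu/(2m)-\tau\Gamma/D]$. For bounded $\tau$ and $\tau'$ this is bounded above and below. In the wire, $|\mu|$ and $\Gamma/D$ converge in probability to constants. The following therefore hold uniformly for bounded $\tau$ and $\tau'$, with $f(x)=1/(1+e^{-x})$.
\begin{enumerate}
\item[(i)] The phase is $+$ with probability $f(\tau-\tau')+o(1)$.
\item[(ii)] Given the phase, the law of the spins is within $o(1)$ in total variation of the corresponding conditional law for a wire at $\beta_0$.
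\item[(iii)] The bounded variable $E/D+\mathbf 1_{\mu>0}$ converges in probability to a constant independent of $\tau$ and $\tau'$.
\end{enumerate}
It follows that, for bounded $\tau'$,
\begin{equation}
\Var_\beta E=D^2\,[f'(\tau-\tau')+o(1)].
\label{twolevel}
\end{equation}
This is uniform over \emph{all} real $\tau$, because Equation~(\ref{tail}) covers large $|\tau|$.

\section{Errors within the range}
\label{secwithin}

We now prove the lower bound in Theorem~\ref{within}. Many blocks with evenly spaced thresholds have a nearly constant total variance, and the rare event that all of them are in the $+$ phase plays the part of the unsampled tail. We make the partition function sensitive to this event by threading a ring of wires through the blocks. Here and in the next section we take $\beta_1>\beta_0$. For the other case, reverse the signs of $\tau$ and of the thresholds, and exchange the roles of the two phases.

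Fix $u>a$ and a large constant $\Theta$. Since $\delta\to0$, we can choose odd $\ell\to\infty$ and even $K$ such that
\begin{equation}
\tau^*\equiv D\delta\to\Theta a/u,\qquad K\sim(\Theta-1)\sigma^2/D^2 .
\end{equation}
By Equation~(\ref{defa}),
\begin{equation}
\tfrac12K\Theta\sim(1-1/\Theta)\,u^2\log n .
\label{Klog}
\end{equation}
In particular $K\to\infty$. Since $KV=o(N)$, the lattice contains a closed chain of $K$ disjoint $\ell\times\ell$ tiles, each sharing a side with the next. The middle sites of the shared sides serve as the entry and exit of each tile.

On tile $k$ we superpose a wire and a block with threshold $\tau_k=k\Theta/K$. We also assign to the tile $I=\lfloor D^2/\Theta^2\rfloor$ free variables with energies $0$ and $1$, equally likely at $\beta_0$. These can be placed anywhere, one to a site, because $KI\le N$.

Let $S$ be the block spin at the exit of tile $k$, and let $m_k$ be the value of $\langle S\sgn\mu\rangle$ when the block is replaced by a wire at $\beta_0$. We take $\beta_*$ large enough that the correlations in~(\ref{peierls}) are at least $3/4$ for $\beta\ge\beta_*-1$. Then $m_k\ge2\langle S\mu\rangle-1\ge\frac12$. The exit site also stores a sign $\alpha_k$, whose a priori mean given $S$ is $(S+m_k)/2$. Before the tiles are linked, (ii) shows that $\alpha_k$ has mean $m_k+o(1)$ in the $+$ phase and $o(1)$ in the $-$ phase.

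To link tile $k$ to tile $k+1$, let $\chi_k$ be the product of $\alpha_k$, the exit spin of wire $k$ and the entry spin of wire $k+1$. We give the link the energy $(1-\chi_k)/2$. In $\chi_K$ we include one more sign $\alpha_0$, which has a priori mean $+\lambda$ in model $A$ and $-\lambda$ in model $B$, where
\begin{equation}
\lambda=n^{-(1-u^2)_+/2-u^2/\Theta}\to0
\end{equation}
and $x_+=\max(x,0)$. The two models differ in nothing else. All local energies are at most $5$.

Let $\psi_k$ be the product of the entry and exit spins of wire $k$, and put $\Pi=\prod_{k=1}^K\alpha_k\psi_k\chi_k$. By construction $\Pi=\alpha_0$. Reversing wire $k$ changes $\chi_{k-1}$ and $\chi_k$ and leaves its internal energy and $\psi_k$ unchanged. So if we record each wire only up to reversal, the $\chi_k$ are a priori uniform subject to this one constraint. Introduce a \emph{reference system} in which the $\chi_k$ are free, so that its blocks, wires, links and free variables are all independent. After averaging over $\alpha_0$, the weights of $A$ and $B$ are those of the reference system multiplied by $1\pm\lambda\Pi$. Thus
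\begin{equation}
Z_{A,B}=Z_{\rm ref}\,(1\pm\lambda\Phi),\qquad\Phi(\beta)=\prod_{k=1}^K\langle\alpha_k\rangle\langle\psi_k\rangle\langle\chi_k\rangle .
\label{ring}
\end{equation}
For the rest of this section averages refer to the reference system.

We first check condition~(\ref{class}). Since $f'$ is unimodal with integral $1$, we have $\sum_kf'(\tau-\tau_k)\le K/\Theta+1$. By~(\ref{wirevar}) and~(\ref{twolevel}), the variance of the reference system is, at every real $\beta$, at most
\begin{equation}
KD^2\Bigl[\frac1\Theta+\frac1{4\Theta^2}+o(1)\Bigr]=\sigma^2\Bigl[\Bigl(1-\frac1\Theta\Bigr)\Bigl(1+\frac1{4\Theta}\Bigr)+o(1)\Bigr].
\end{equation}
The variances of $A$ and $B$ exceed this by a factor of at most $(1+\lambda)/(1-\lambda)$. Both are therefore below $\sigma^2$ for large $n$.

Next we compare the data at $\beta_0$. The $\chi^2$ divergence of either energy distribution from that of the reference system is at most $4\lambda^2\langle\langle\Pi|E\rangle^2\rangle$ once $\lambda\le\frac12$. Let $E^{(k)}$ be the energy of block $k$ together with its $I$ free variables. Conditioning further on all the $E^{(k)}$, the wires and the links, and using Jensen's inequality, we get
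\begin{equation}
\bigl\langle\langle\Pi|E\rangle^2\bigr\rangle\le\prod_k\bigl\langle\langle\alpha_k|E^{(k)}\rangle^2\bigr\rangle\le\prod_k\sum_j\bigl|\langle\alpha_k\mathbf 1_{E^{(k)}=j}\rangle\bigr| .
\label{chi}
\end{equation}
By (i), the $+$ phase contributes at most $e^{-\tau_k}+o(1)$ to the sum over $j$. By (iii), the block energy in the $-$ phase is within $o(D)$ of a fixed integer with probability $1-o(1)$. Shifting the binomial law of the free variables by $j$ changes it by at most $2|j|/\sqrt I$ in $\ell^1$ norm. The $-$ phase therefore contributes $|\langle\alpha_k\mathbf 1_{\mu<0}\rangle|+o(1)=o(1)$. As $\tau_k\le\Theta$, the product~(\ref{chi}) is at most $e^{-K\Theta/2+o(K)}$. With~(\ref{Klog}) this gives
\begin{equation}
n\lambda^2\bigl\langle\langle\Pi|E\rangle^2\bigr\rangle\le n^{-u^2/\Theta+o(1)}\to0 .
\end{equation}
So the total variation distance between $n$ samples from $A$ and $n$ samples from $B$ tends to zero.

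Finally we compare the models at $\beta_1$. Write $f_k=f(\tau^*-\tau_k)\ge\frac12e^{-(\tau_k-\tau^*)_+}$. We have $\langle\alpha_k\rangle=m_kf_k+o(1)$, $\langle\psi_k\rangle\ge\frac34$ and $\langle\chi_k\rangle=\tanh(\beta_1/2)\ge\frac12$. By~(\ref{Klog}), for large $n$,
\begin{equation}
\Phi(\beta_1)\ge16^{-K}\exp\Bigl[-\sum_k(\tau_k-\tau^*)_+\Bigr]\ge n^{-(u-a)^2-6u^2/\Theta}.
\end{equation}
The $\beta$ derivative of an average is minus its covariance with the energy. By (i)--(iii) the derivative of $\langle\alpha_k\rangle$ is $D[m_kf_k(1-f_k)+o(1)]$. That of $\langle\psi_k\rangle$ is $o(D)$ by~(\ref{wirevar}), and that of $\langle\chi_k\rangle$ is bounded. Hence $\Phi'/\Phi=D\sum_k[1-f_k+o(1)]$. Because $u>a$, a positive fraction of the $f_k$ are at most $\frac12$. Thus $\Phi'/\Phi$ is of order $DK\asymp\sigma\sqrt K$, and eventually exceeds $\sigma$. Equation~(\ref{ring}) gives $|U_A-U_B|\ge2\lambda\Phi'$, and so by~(\ref{lecam})
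\begin{equation}
\Eb\ge\sigma\,n^{-(1-u^2)_+/2-(u-a)^2-7u^2/\Theta}
\end{equation}
for all large $n$. For $a<1$ we take $u=\min(2a,1)$, and for $a\ge1$ we take $u$ arbitrarily close to $a$. Since $\Theta$ is arbitrary, Theorem~\ref{within} follows.

The two choices of $u$ for $a<1$ correspond to the two errors studied in Refs.~\cite{FLS,NP}. For $a<\frac12$ the most damaging change is a slight one within the sampled energies, and it is hidden by statistical noise. For $a>\frac12$ it lies at the edge of the histogram, and the exponent is that of Newman and Palmer's finite sample size error.

\section{Errors at the edge of the range}
\label{secedge}

The ring loses a constant factor at each link, so for $a>1$ it yields only $\sigma n^{-o(1)}$. If the system is large enough for the given $n$, we can do without it.

Fix $h>0$ with $1+h<a^2$. Put $\tau^*=a\sqrt{2h\log n/(1+h)}$ and $K=\lfloor\tau^*/h\rfloor-1$, and consider
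\begin{equation}
G(X)=\prod_{k=1}^{2K}(1+Xe^{-kh})=\sum_jg_jX^j .
\end{equation}
At the points $X=-e^{(k+1/2)h}$, $0\le k\le2K$, the signs of $G$ alternate and $|G(X)|\ge2\epsilon\,G(|X|)$, where $2\epsilon=\prod_{i\ge0}\tanh^2[(2i+1)h/4]>0$. The polynomial $\tilde G=G+\epsilon g_KX^K$ has the same signs at these points. Hence $\tilde G=\prod_k(1+Xe^{-\tilde\tau_k})$ with $|\tilde\tau_k-kh|<h/2$. This way of forcing real zeros is classical~\cite{Hu}.

Let $A$ and $B$ each consist of $2K$ independent blocks, with thresholds $kh$ and $\tilde\tau_k$ respectively. Keep $n$ fixed and let $\sigma\to\infty$ with $D^2\sim\sigma^2h/(1+h)$, so that $D\delta\to\tau^*$. The blocks have $O(\sigma)$ sites and fit in the lattice. Since $f'$ has integral $1$ and total variation $\frac12$, Equation~(\ref{twolevel}) bounds both variances by $D^2[1/h+\frac12+o(1)]$. This is eventually less than $\sigma^2$.

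Let $J$ be the number of blocks in the $+$ phase. By (i), its limiting probabilities are proportional to the terms of $G(e^\tau)$ in $A$ and of $\tilde G(e^\tau)$ in $B$. By (ii), the laws of $E$ given $J$ in the two models differ by $o(1)$. The total variation distance between the energy distributions at $\beta_0$ is thus at most $\epsilon g_K+o(1)$. Here
\begin{equation}
g_K\le e^{-hK(K+1)/2}\prod_{i\ge1}(1-e^{-ih})^{-1}.
\end{equation}
As $hK^2/2\sim a^2\log n/(1+h)$, we have $g_K<1/(4n)$ for $n\ge n_0(a)$. So~(\ref{lecam}) applies once $\sigma$ is large.

Now consider the limiting law of $J$ in $A$ at $\tau^*\in[(K+1)h,(K+2)h)$. The probability $p$ that $J=K$ is at least $\prod_{k\le K}f(\tau^*-kh)\prod_{k>K}f(kh-\tau^*)$, which is bounded below in terms of $h$ alone. By symmetry the mean of $J$ equals $K$ at $\tau=(K+\frac12)h$. At $\tau^*$ it therefore exceeds $K$ by at least $f(0)-f(-h/2)$. Passing from $G$ to $\tilde G$ lowers the mean by $\epsilon p(\langle J\rangle-K)/(1+\epsilon p)$, which is again bounded below in terms of $h$. By (iii), $|U_A-U_B|$ is at least a constant times $D$. This proves Theorem~\ref{edge}.

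\section{Cancellation of zeros}
\label{cancel}

Theorem~\ref{beyond} requires more. When $\sigma^2=N$ and $\delta$ is fixed, we need two models whose energies differ extensively at $\beta_1$, although their histograms at $\beta_0$ agree to within $e^{-cN}$. We achieve this by prescribing $Z_A/Z_B$ exactly.

For a rational function $R$ of $z=e^{-\beta}$, define the \emph{weight}
\begin{equation}
w(R)=\sum_\zeta(\im\zeta)^{-2},
\end{equation}
summed with multiplicity over all zeros and poles in the complex $\beta$ plane. A root in $z$ with argument $\theta$ contributes $\sum_k(\theta+2\pi k)^{-2}=1/(4\sin^2\frac\theta2)$. For $\zeta=x+i\theta$ with $0<\theta<\pi$, let $Q_\zeta=(z-e^{-\zeta})(z-e^{-\bar\zeta})$. For $\theta=\pi$, let $Q_\zeta=z+e^{-x}$. In both cases $w(Q_\zeta)\ge2/\theta^2$. A real polynomial with no root in $[0,\infty)$ is a constant times a product of such factors.

If $\theta$ is not small, $Q_\zeta$ is easy to produce. For $\theta=\pi$ it is proportional to the partition function of one two-level site. Otherwise put $X=ze^x$, choose $j$ with $j\theta<\pi\le(j+1)\theta$, and use the classical identity~\cite{Cu}
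\begin{equation}
(1-2X\cos\theta+X^2)\sum_{k=0}^{j-1}X^k\sin(k+1)\theta=\sin\theta-X^j\sin(j+1)\theta+X^{j+1}\sin j\theta .
\label{curtiss}
\end{equation}
The sum and the right-hand side have nonnegative coefficients. Up to a constant, $Q_\zeta$ is thus a ratio of two single-site partition functions with energies at most $j+1\le2\pi/\theta$.

For small $\theta$ these energies are too large, and we use a block instead. The zeros near a first-order transition are well understood~\cite{BBCKK}, but we need one of them to fall exactly at $\zeta$. At $\beta=b$ the spins of a block form a zero-field ferromagnet. By~(\ref{peierls}) and Griffiths' inequalities~\cite{Gr}, $\langle\mu^2\rangle\to1$ as $b,s\to\infty$. By~(\ref{energy}), the bounded variable $E/(4s^2)$ then converges in law to $0$ or $1$ with equal probabilities. Hence
\begin{equation}
Z\bigl(b+\tau/(4s^2)\bigr)\big/Z(b)\to\tfrac12(1+e^{-\tau})
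\end{equation}
locally uniformly in complex $\tau$. By Rouch\'e's theorem, for all large $b$ and $s$ there is exactly one zero with $|\tau-i\pi|<1/10$, and none on the boundary of this disk. This zero depends continuously on $(b,s)$. Continuity holds at integer $s$ too: as $s$ decreases to an integer the outer spins decouple, and contribute only a power of $1+\xi$, which has no zero in the disk.

In the $\beta$ plane the zero has the form $b+iy+\eta(b,y)$, where $y=\pi/(4s^2)$ and $|\eta|\le y/30$. If $x$ is large and $\theta$ is small, the map $b+iy\mapsto\zeta-\eta(b,y)$ sends the closed disk of radius $\theta/2$ about $\zeta$ into itself. By Brouwer's theorem it has a fixed point. At that point $4s^2\theta\le\pi+1/10$, and $V\le(s+1)^2$. So there are absolute constants $b_1$ and $\theta_*<1$ such that, whenever $x\ge b_1$ and $0<\theta\le\theta_*$, some block satisfies
\begin{equation}
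Z=Q_\zeta F,\qquad 4V\theta\le\pi+\tfrac15,
\label{place}
\end{equation}
with $F$ a real polynomial. We now require $q\ge2\pi/\theta_*$ and $\beta_*\ge b_1+2$.

The block brings with it the many unwanted zeros of $F$. The essential point is that together they weigh less than the pair we wanted. By~(\ref{cone}), every zero $\zeta'$ of $Z$ has $-\re(b-\zeta')^{-2}\ge0.97(\im\zeta')^{-2}$. Equations~(\ref{sumrule}), (\ref{energy}) and~(\ref{place}) then give
\begin{equation}
0.97\,w(Z)\le\Var_bE\le4V^2\le2.8/\theta^2 .
\end{equation}
Thus $w(Z)\le3/\theta^2\le\frac32w(Q_\zeta)$, which means that
\begin{equation}
w(F)\le\tfrac12w(Q_\zeta).
\label{half}
\end{equation}
In particular, each factor $Q_{x'+i\theta'}$ of $F$ has either $\theta'=\pi$ or $\sin(\theta'/2)\ge\sqrt2\sin(\theta/2)$. Equation~(\ref{cone}) also gives $x'\ge x-(\theta+\theta')/10$. It follows that
\begin{equation}
\theta'\ge\sqrt2\,\theta,\qquad x'+\theta'\ge x+\theta .
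\label{drift}
\end{equation}

Now suppose that $R$ is a constant times a product of factors $Q_\zeta^{\pm1}$, all with $\re\zeta\ge\beta_*-1$. We build $A$ and $B$ from noninteracting pieces, placing in $A$ those whose partition functions occur in the numerator and in $B$ those in the denominator. A factor with $\theta>\theta_*$ is supplied by at most two single sites. A factor with $\theta\le\theta_*$ is written as $Z/F$ using~(\ref{place}). This supplies one block, and leaves the factors of $F$ to be treated in the next round. By~(\ref{drift}), the condition $x+\theta\ge b_1+1$ is inherited, so that~(\ref{place}) is always available when needed. The process ends after finitely many rounds, because the angles grow geometrically. By~(\ref{half}), the factors treated in all rounds have total weight at most $2w(R)$.

Each factor yields at most two pieces. Each piece has a maximum energy $d\le2\pi/\theta$, so $d^2\le2\pi^2w(Q_\zeta)$. Summing over all pieces gives $\sum d^2\le8\pi^2w(R)\le80\,w(R)$. We discard pieces with $d=0$. Any other piece is a square of at most $d^2$ sites, and its variance is at most $d^2/4$ at every temperature. Rounding the sides up to powers of two multiplies the total area by less than $4$. Such squares, taken in decreasing order of size, pack into any square whose side is a power of two and whose area is sufficient. The lattice contains one of area at least $N/4$. Giving the unused sites zero energy, we arrive at the following result.

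\begin{theorem}
\label{ratio}
Let $R$ be a real rational function of $z=e^{-\beta}$ which is finite and positive for $0\le z<\infty$, and whose zeros and poles all have $\re\beta\ge\beta_*-1$. If $N\ge1280\,w(R)$, there are models $A$ and $B$, both with energy variance at most $20\,w(R)$ at every real $\beta$, such that $Z_A/Z_B$ is a constant multiple of $R$.
\end{theorem}

\section{Errors beyond the range}
\label{secbeyond}

It remains to find a function of small weight which is exponentially close to $1$ outside a window around $\beta_1$ and varies rapidly inside. Let $\kappa=\lceil6/\delta\rceil\le7/\delta$, let $M$ be a positive integer, and set
\begin{equation}
X=e^{1-\kappa(\beta-\beta_1)},\qquad y=\frac{12X}{(1+X)^2},\qquad P(y)=1+(y-1)^3,\qquad R=1+P(y)^M .
\end{equation}
This is a rational function of $z$, finite and positive for $0\le z<\infty$. The purpose of the cube is to keep its zeros away from the real axis.

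Suppose that $\beta$ is real and $|\beta-\beta_1|\ge\delta$, so that $|\log X|\ge5$. For a Laurent series on the circle $|z|=e^{-\beta}$, we use the submultiplicative norm $\|\sum_kc_kz^k\|=\sum_k|c_k|e^{-\beta k}$. Expanding in $X$ or in $1/X$ gives $\|y\|\le12e^{-5}/(1-e^{-5})^2<0.1$. Since $P=3y-3y^2+y^3$, we have $\|P\|<1/e$, and so
\begin{equation}
\|R-1\|\le e^{-M}.
\label{close}
\end{equation}
In particular, all zeros and poles of $R$ have $|\re\beta-\beta_1|<\delta\le1$.

The weight of $R$ is $\kappa^2\sum1/(4\sin^2\frac12\arg X)$, summed over its zeros and poles in the variable $X$. The only pole is at $X=-1$, and has order $6M$. The zeros solve $P(y)=e^{i\phi}$, where $\phi\in(0,2\pi)$ is an odd multiple of $\pi/M$. Each $\phi$ gives six values of $X$, all with $|y-1|^3=2\sin(\phi/2)$. From $y=3/\cosh^2(\frac12\log X)$ we see that $|\arg X|\ge|\arg y|$.

On the compact curve $|P(y)|=1$, the ratio $|\arg y|/|y-1|$ is bounded below. Indeed, the curve meets $[0,\infty)$ only at $y=1$. Along it $\re(y-1)^3=-\frac12|y-1|^6$, so its branches leave that point at angles of at least $\pi/6$ to the real axis. Since $\sum_\phi(\sin\frac\phi2)^{-2/3}=O(M)$, we conclude that
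\begin{equation}
w(R)\le C_1M\kappa^2
\end{equation}
for an absolute constant $C_1$.

We take $M=\lfloor\sigma^2/(1280\,C_1\kappa^2)\rfloor$. If the constant $C$ in Theorem~\ref{beyond} is large enough, then $M\ge\log8n$ and $M$ is at least a constant times $\sigma^2\delta^2$. Theorem~\ref{ratio} provides models $A$ and $B$ which obey~(\ref{class}) and have $Z_A\propto RZ_B$.

Comparing coefficients of $z$, we find that at any $\beta$ with $|\beta-\beta_1|\ge\delta$ the energy distributions are related by
\begin{equation}
p_A=\frac{p_B+p_B*\nu}{1+\sum_k\nu_k}.
\end{equation}
Here $\nu_k$ is the $k$th term of the Laurent series of $R-1$, evaluated at $z=e^{-\beta}$. We have $\sum_k\nu_k=P^M\ge0$, and $\sum_k|\nu_k|\le e^{-M}$ by~(\ref{close}). The total variation distance between $p_A$ and $p_B$ is therefore at most $e^{-M}$. We may couple the two experiments one sample at a time, however the temperatures are chosen. Their data then agree except with probability $ne^{-M}\le1/8$.

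At $\beta_1$ we have $X=e$, so that $y>2$ and $|d\log y/d\beta|=\kappa\tanh\frac12>\kappa/3$. For $y\ge2$ we have $P\ge2$ and $yP'/P\ge3$. Hence
\begin{equation}
|U_A(\beta_1)-U_B(\beta_1)|=M\,\frac{P^M}{1+P^M}\,\frac{yP'}{P}\,\Bigl|\frac{d\log y}{d\beta}\Bigr|\ge\tfrac12M\kappa .
\end{equation}
This is at least a constant times $\sigma^2\delta$, and Theorem~\ref{beyond} follows from~(\ref{lecam}).

As an example, take $\sigma^2=N$ and a fixed $\delta$. To find the energy per site within a small constant times $\delta$, every estimator needs $e^{cN\delta^2}$ samples in the worst case, for some absolute $c>0$. This remains true if runs are made on both sides of the window.

\section{Conclusions}
\label{concs}

We have compared the single histogram method with every other way of using the same sampled energies, over nearest-neighbor models with bounded interactions and energy variance at most $\sigma^2\le N$, at low temperature. For $1\ll\log n\ll\sigma^2$ the method has the best possible error exponent at every fixed $a$. The worst-case error, in units of $\sigma$, can decay as a power of $n$ precisely within the range $\sqrt{2\log n}/\sigma$ of Newman and Palmer. In this sense neither the form of their range nor its leading constant can be improved. From a constant multiple of that range out to $\delta=1$, no estimator improves by more than a constant factor on the plain sample mean.

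These are worst-case statements, and our examples are inhomogeneous. They do not exclude better methods for a particular model, for translation-invariant models, or for data which include the spin configurations. There is also a gap between $a=1$ and the constant of Theorem~\ref{beyond}. In that interval we have determined the error only up to a factor $n^{o(1)}$, and we have proved a lower bound of order $\sigma$ only for $a>1$ and $\sigma$ sufficiently large given $n$.

\begin{thebibliography}{99}
\bibitem{VC} J. P. Valleau and D. N. Card, J. Chem. Phys. \textbf{57}, 5457 (1972).
\bibitem{FS} A. M. Ferrenberg and R. H. Swendsen, Phys. Rev. Lett. \textbf{61}, 2635 (1988).
\bibitem{FLS} A. M. Ferrenberg, D. P. Landau and R. H. Swendsen, Phys. Rev. E \textbf{51}, 5092 (1995).
\bibitem{NP} M. E. J. Newman and R. G. Palmer, \emph{Error estimation in the histogram Monte Carlo method}, J. Stat. Phys. \textbf{97}, 1011 (1999).
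\bibitem{CD} S. Chatterjee and P. Diaconis, Ann. Appl. Probab. \textbf{28}, 1099 (2018).
\bibitem{BKL} A. Bovier, I. Kurkova and M. L\"owe, Ann. Probab. \textbf{30}, 605 (2002).
\bibitem{BBM} G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Probab. Theory Relat. Fields \textbf{132}, 579 (2005).
\bibitem{RP} J. M. Rickman and S. R. Phillpot, Phys. Rev. Lett. \textbf{66}, 349 (1991).
\bibitem{HK} D. G. Harris and V. Kolmogorov, \emph{Parameter estimation for Gibbs distributions}, arXiv:2007.10824.
\bibitem{GLYYZ} H. Guo, H. Liu, X. Yang, Y. Yin and Y. Zhang, \emph{Optimal simulated annealing for partition function estimation}, arXiv:2609.20337.
\bibitem{BS} A. Block and A. Shetty, \emph{Partition function estimation under bounded $f$-divergence}, arXiv:2602.23535.
\bibitem{vBE} B. von Bahr and C.-G. Esseen, Ann. Math. Statist. \textbf{36}, 299 (1965).
\bibitem{Ts} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, New York, 2009), Chap.~2.
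\bibitem{BK} C. Borgs and R. Koteck\'y, J. Stat. Phys. \textbf{79}, 43 (1995); arXiv:cond-mat/9501074.
\bibitem{On} L. Onsager, Phys. Rev. \textbf{65}, 117 (1944).
\bibitem{WP} J. Wajnflasz and R. Pick, J. Phys. Colloques \textbf{32}, C1-91 (1971).
\bibitem{As} T. Asano, J. Phys. Soc. Jpn. \textbf{29}, 350 (1970).
\bibitem{Ru} D. Ruelle, Phys. Rev. Lett. \textbf{26}, 303 (1971).
\bibitem{Hu} J. I. Hutchinson, Trans. Amer. Math. Soc. \textbf{25}, 325 (1923).
\bibitem{Cu} D. R. Curtiss, Ann. of Math. \textbf{19}, 251 (1918).
\bibitem{BBCKK} M. Biskup, C. Borgs, J. T. Chayes, L. J. Kleinwaks and R. Koteck\'y, Phys. Rev. Lett. \textbf{84}, 4794 (2000).
\bibitem{Gr} R. B. Griffiths, J. Math. Phys. \textbf{8}, 478 (1967).
\end{thebibliography}

\end{document}
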